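\documentclass[reprint,amsmath,amssymb,aps,prx,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\A}{\mathcal A}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Con}{C_{\rm on}}
\newcommand{\Coff}{C_{\rm off}}
\newcommand{\Fc}{F_{\rm cal}}
\newcommand{\Fr}{F_{\rm read}}

\begin{document}

\title{Gradient Descent in a Near-Clifford Patch\\ Matches Every Quantum Ground-State Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A variational quantum eigensolver can be initialized close to a Clifford circuit, where gradients are large but the cost at a random point is classically computable. How far can training get from there? We prove that it can get as far as a quantum computer can. For every Hamiltonian with polynomially many Pauli terms and every efficiently preparable state, we construct an ansatz of Clifford gates and independent single-qubit rotations on which plain gradient descent, applied to the unmodified energy, reaches the energy of that state up to any inverse-polynomial error. With $D$ parameters, training starts from i.i.d.\ angles of width below $D^{-1/2}$. It uses polynomially many steps and shots, has gradient norm at least one until the target is reached, and moves no parameter by more than the initial width. For algorithms whose performance does not depend on the Pauli frame, one ansatz serves a whole family of Hamiltonians: it is given a single coefficient and learns the others from the gradient. The proof uses the initialization noise as a frozen random Clifford encoder, whose forces assemble the non-Clifford gates. In particular, training inside the classically simulable patch solves \texttt{BQP}-hard ground-energy problems. The overhead of the construction is a large polynomial.
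\end{abstract}

\maketitle

\section{Introduction}

The Variational Quantum Eigensolver (VQE)~\cite{peruzzo} looks for low-energy states by optimizing the angles of a Parameterized Quantum Circuit (PQC). Generic circuits have exponentially small gradients~\cite{mcclean}, and the known remedies tend to make the cost classically simulable~\cite{cerezo}. Meyer, Scala, Tacchino and Lucchi~\cite{meyer} examined this tension near Clifford circuits. Their Linear Clifford Encoder (LCE) uses one Pauli term of the observable to produce a constant gradient on a patch of width just below $D^{-1/2}$, where $D$ counts the parameters. On that same patch, their Taylor surrogate and the Pauli path surrogate of Lerch et al.~\cite{lerch} efficiently estimate the cost at a random point.

These results concern the starting point. Ref.~\cite{meyer} leaves three questions about what comes after it. Can training be guaranteed to reach the ground energy? Can Clifford encoders do this for the observables that one actually cares about? Can a classically hard Hamiltonian have its solution inside the patch?

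We give one affirmative answer to all three. If any efficient quantum algorithm reaches some energy for a Hamiltonian $H$, then so does gradient descent on $\langle H\rangle$ inside that patch, for an efficiently computable choice of Clifford gates. The Hamiltonian is arbitrary and no term is added to it. The circuit has no fixed non-Clifford gates and no shared parameters. The angles start i.i.d.\ and symmetric about zero, and every sufficiently small step size works. Since VQE is itself a quantum algorithm, this determines its power up to polynomial overhead.

Earlier universality and separation results design the objective~\cite{biamonte,chen} or place the hard computation in fixed non-Clifford gates~\cite{cerezo,gilfuster}. Here neither option is available. The only force comes from a Hamiltonian that we do not choose and that does not act on the workspace. A symmetry even prevents this force from using much workspace when training starts exactly at a Clifford point. Our way around this is to make the initialization noise part of the encoder.

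The theorem is about what is possible in principle. The algorithm to be matched is stored in the Clifford gates, and training activates it. We do not obtain a new ground-state algorithm or a practical ansatz.

Sec.~\ref{sec:prelim} fixes the setting, Sec.~\ref{sec:results} states the results and explains the mechanism, and Sec.~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:compare} compares our results with earlier work. The other appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Near-Clifford Circuits}

We use the circuit model of Ref.~\cite{meyer},
\begin{equation}\label{eq:pqc}
U(\theta)=\tilde Q\,R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1 .
\end{equation}
Here $\tilde Q$ and the $W_k$ are Clifford operators, $V_k$ is a single-qubit Pauli operator, and $R_V(\phi)=e^{-i\phi V/2}$. A rotation about any Pauli string is a Clifford conjugate of a single-qubit rotation, so we use such rotations freely.

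The circuit acts on $N$ system qubits and on ancillas. The Hamiltonian $H$ acts on the system only, and the cost is
\begin{equation}
C(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle .
\end{equation}
By the parameter-shift rule, all partial derivatives of $C$, of every order, are bounded by $\|H\|$~\cite{meyer}. We fix one of the two initializations $\mathcal N(0,\sigma^2I_D)$ and $\operatorname{Unif}([-\sigma,\sigma]^D)$.

\subsection{Gradient Descent}

A \emph{run} with step size $\eta$ is any sequence satisfying
\begin{equation}\label{eq:gd}
\begin{gathered}
\theta^{(s+1)}=\theta^{(s)}-\eta g^{(s)},\\
\|g^{(s)}-\nabla C(\theta^{(s)})\|_\infty\le 1/(2D).
\end{gathered}
\end{equation}
The errors may be adversarial. Parameter-shift estimates with polynomially many shots meet this tolerance with high probability.

\subsection{Hamiltonian Families and Algorithms}

Fix non-identity Hermitian Pauli strings $P_0,\dots,P_m$, distinct even up to sign, and an integer $B\ge1$. Consider the family
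\begin{equation}\label{eq:family}
H=-P_0+\sum_{i=1}^m c_iP_i,\qquad |c_i|\le B ,
\end{equation}
and put $h=1+mB\ge\|H\|$. The distinguished term plays the role of the term selected by the LCE. Every nonzero traceless Hamiltonian has this form after rescaling, with a sign absorbed into $P_0$.

A \emph{frame} is a map $\chi:O\mapsto WOW$ or $\chi:O\mapsto W\overline OW$ that fixes $P_0$. Here $W$ is a Pauli string and the bar denotes complex conjugation. A frame preserves the spectrum of $H$ and only changes signs of coefficients. We write $H^\chi=\chi(H)$, with coefficients $c^\chi$.

\begin{definition}[Energy achieved by an algorithm]\label{def:alg}
Let $1/\kappa$ be a positive integer. An algorithm $\A$ is a Clifford+$T$ circuit of size $|\A|$. It takes a vector $\tilde c\in(\kappa\mathbb Z\cap[-B,B])^m$ and outputs an $N$-qubit state $\A(\tilde c)$. We set
\begin{equation*}
E_\A(H)=\max_\chi\ \max_{\|\tilde c-c^\chi\|_\infty<\kappa}\Tr[H^\chi\A(\tilde c)] .
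\end{equation*}
\end{definition}

If $c$ lies on the grid and the performance of $\A$ is the same in all frames, then $E_\A(H)$ is simply the energy of its output. Corollary~\ref{cor:any} removes both conditions.

\section{Theoretical Results}\label{sec:results}

\subsection{An Obstruction at the Clifford Point}

One might try to steer training by engineering more Taylor coefficients at $\theta=0$, as the LCE does for one. The following observation limits every such attempt that starts exactly at the origin.

\begin{proposition}\label{prop:sym}
Take any ansatz of the form~\eqref{eq:pqc}. Suppose the terms of $H$ generate a group of rank $\ell$ modulo phases, so that $\ell\le\min(m+1,2N)$. Exact gradient descent from $\theta=0$ keeps the state forever in a fixed stabilizer code of dimension at most $2^\ell$.
\end{proposition}

For a single Pauli observable, all such training takes place on one logical qubit, however large the gradient is. To use a larger workspace, training must amplify the random part of the initialization. The outcome must then be correct for whichever signs that randomness selects.

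\subsection{Initialization Noise as a Clifford Encoder}

Two arrangements of small random angles behave very differently under gradient descent.

If $\Gamma$ consecutive rotations have the same generator, their angles add. The sum moves $\Gamma$ times faster than a single parameter, and it starts close to zero when $\Gamma\sigma^2\ll1$.

Now let $M$ rotations act on separate qubits that are used only as controls. The parity of these qubits is odd with probability of order $M\sigma^2$. The force on each angle is proportional to that angle, so this probability is essentially frozen for a short time. Through Clifford gates, the parity can change the signs of any chosen rotations. Many such groups therefore act as a fixed distribution over Clifford encoders, with weights of our choice.

Our ansatz contains a list of gates, each built from two fast angles. Depending on the controls, gate $j$ rotates by their sum $x_j$ or by their difference $y_j$. We call the gate \emph{closed} in the first case and \emph{open} in the second. With high probability all gates are closed, while the rare control events open a few of them. Training then has four stages.

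\begin{enumerate}
\item \emph{Relaxation.} The term $-P_0$ drives all closed angles to zero.
\item \emph{Calibration.} Events that open one or two gates generate a double-well potential. It drives the open angles to $\pm\pi/4$ and aligns their signs, up to a choice of frame.
\item \emph{Reading.} Rarer events run short calibrated circuits whose energy depends on one coefficient $c_i$. The resulting forces write $c_i$ into memory qubits, in the frame selected during calibration.
\item \emph{Switching.} One further control qubit opens all gates. In that branch the circuit reads the memory and runs $\A$. If this lowers the energy, descent moves almost all the weight into that branch.
\end{enumerate}

In the last stage the calibrating forces become too weak to hold the gates in place. We control this stage with a monotone quantity, which shows that the ensuing motion cannot spoil the energy.

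\subsection{Convergence for Arbitrary Hamiltonians}

\begin{theorem}\label{thm:main}
Given $P_0,\dots,P_m$, $B$, an algorithm $\A$ with grid spacing $\kappa$, and $\varepsilon,\rho\in(0,1)$, a classical procedure running in time
\begin{equation*}
\operatorname{Poly}(N,m,B,1/\kappa,|\A|,1/\varepsilon,1/\rho)
\end{equation*}
outputs an ansatz of the form~\eqref{eq:pqc} and a width $\sigma\le h^{-1}D^{-6/11}$ with the following property. With probability at least $1-\rho$ over $\theta^{(0)}$, for every $H$ in the family~\eqref{eq:family}, every $0<\eta\le D^{-3}$, and every run of $s_*=\lceil\sigma/\eta\rceil$ steps:
\begin{enumerate}
\item[(i)] $C(\theta^{(s_*)})\le E_\A(H)+\varepsilon$;
\item[(ii)] $\|\nabla C(\theta^{(s)})\|_2\ge1$ at every iterate whose cost exceeds $E_\A(H)+\varepsilon$;
\item[(iii)] $\|\theta^{(s)}-\theta^{(0)}\|_\infty\le\sigma$ at every iterate.
\end{enumerate}
\end{theorem}

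The ansatz does not depend on $c_1,\dots,c_m$. For $\eta=D^{-3}$ the run has at most $D^3$ steps, and further exact steps can only lower the cost. The width lies in the range covered by both the LCE and the surrogates of Refs.~\cite{meyer,lerch}.

When the Clifford gates may depend on all of $H$, frames and rounding play no role.

\begin{corollary}\label{cor:any}
Let $H$ be a traceless Pauli sum whose largest coefficient has modulus one. Let a Clifford+$T$ circuit prepare a possibly mixed state of energy $E$. Then the conclusions of Theorem~\ref{thm:main} hold for $H$ with $E$ in place of $E_\A(H)$. The ansatz is computable in time polynomial in the input size, $1/\varepsilon$ and $1/\rho$.
\end{corollary}

Conversely, a polynomially long run is an efficient quantum computation. Thus an energy can be reached, to inverse-polynomial accuracy, by an efficient quantum algorithm if and only if it can be reached by near-Clifford VQE with an efficiently computable ansatz.

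One also need not know in advance which algorithm is the right one.

\begin{corollary}\label{cor:all}
Given algorithms $\A_1,\dots,\A_J$ with grid spacing $\kappa$, Theorem~\ref{thm:main} holds with $\min_aE_{\A_a}(H)+2m\kappa$ in place of $E_\A(H)$ and with their total size in place of $|\A|$.
\end{corollary}

For example, list all $k$-local Pauli strings and all quantum programs of logarithmic length, each truncated at a fixed polynomial time. One polynomial-size ansatz then competes with all these programs, in the sense of Definition~\ref{def:alg}, on every $k$-local Hamiltonian of the form~\eqref{eq:family}.

\subsection{Computational Complexity of Training}

The guided local Hamiltonian problem is \texttt{BQP}-hard~\cite{gharibian}, even for physically motivated two-local couplings on two-dimensional lattices~\cite{cade}. Phase estimation solves it, so Corollary~\ref{cor:any} applies to these Hamiltonians as they stand. A rescaling also places them in the class for which Ref.~\cite{meyer} asks whether hard solutions can lie inside the patch.

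\begin{corollary}\label{cor:hard}
There is a family of two-local Hamiltonians with $\|H\|\le2$ and one coefficient equal to $-1$, together with ansätze as in Theorem~\ref{thm:main} and an inverse-polynomial $\varepsilon$, with two properties. With probability at least $0.9$, training ends within $\varepsilon$ of the ground energy. Predicting the final cost of exact gradient descent to within $\varepsilon$, for $90\%$ of the initializations, is \texttt{BQP}-hard under randomized reductions.
\end{corollary}

This is consistent with the surrogates of Refs.~\cite{meyer,lerch}, which are accurate at most points of the patch. Gradient descent finds the exceptional points.

\section{Conclusion}\label{sec:conclusion}

Clifford gates, independent rotations, a small random initialization and gradient descent on the energy together lose nothing against general quantum algorithms, up to polynomial overhead. This holds for every Hamiltonian. Unless quantum computation is classically simulable, a general dequantization theorem for near-Clifford training must therefore restrict the architecture. Large gradients and confinement to a patch that is simulable on average are not enough.

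Our circuits use many ancillas and many rotations with equal generators. The latter emulate different learning rates, and they are also the reason why the bound in Theorem~\ref{thm:main}(ii) is constant and not just inverse polynomial. We made no attempt to reduce the exponents. We prove nothing about hardware-efficient ansätze or noisy gates, and we do not address the hypothesis of Ref.~\cite{meyer} about random points of wider patches. It would be valuable to know which natural architectures let initialization noise play the constructive role that it plays here.

\onecolumngrid
\appendix

\section{Comparing Convergence and Hardness Results}\label{app:compare}

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{llll}
 & objective & model & guarantee\\ \hline
This work & any Pauli sum & Eq.~\eqref{eq:pqc} & descent matches any efficient algorithm\\
LCE~\cite{meyer} & random Pauli sum & Eq.~\eqref{eq:pqc} & constant initial gradient\\
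Biamonte~\cite{biamonte} & built from a circuit & universal gates & universal minimum, no training bound\\
Chen et al.~\cite{chen} & built from a circuit & thermal bath & cooling finds a \texttt{BQP}-hard ground state\\
Gil-Fuster et al.~\cite{gilfuster} & designed learning task & fixed hard unitary & trainable and not dequantizable\\
You et al.~\cite{you} & general & overparameterized & convergence, exponential size in general\\
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:compare}Guarantees for variational and related methods.}
\end{table}

Table~\ref{tab:compare} lists the closest results. In addition, Senge~\cite{senge} shows that small rotations can add up to an arbitrary circuit, so that patches of width $D^{-r}$ with $r<1$ contain \texttt{BQP}-hard points. That result concerns worst-case points and does not say that training finds them. Hardness of training for worst-case circuits~\cite{bittel,koh} and traps in generic ones~\cite{anschuetz} do not conflict with Theorem~\ref{thm:main}, where the ansatz is designed and the target is efficiently reachable.

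The idea of letting gradient descent write data into memory parameters, to be processed by a built-in algorithm, is due to Abbe and Sandon~\cite{abbe} in classical learning. They set the weights of the computing network through a tailored initialization. In our setting the computing gates start at symmetric random angles and must be assembled by training. Simulating complex gates by real ones with one extra qubit is standard~\cite{rudolph}.

\section{Construction of the Ansatz}\label{app:construct}

\emph{Notation.} Let $K=\lceil N+m+B+1/\kappa+|\A|+1/\varepsilon+1/\rho\rceil$, and let $\lambda=K^{-a_0}$ for a sufficiently large absolute integer constant $a_0$. The symbols $\tO$ and $\tOm$ hide fixed polynomials in $K$ and $\log(1/\lambda)$ that do not depend on $a_0$. We use finitely many inequalities of the form $\tO(\lambda^p)\le\lambda^q$ with $p>q$, and all of them hold once $a_0$ is large. We write $|\cdot|$ for the Euclidean norm and set
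\begin{equation}
\sigma=\lambda^{36},\qquad \Gamma=\lambda^{-64},\qquad \Gamma'=\lambda^{-37}.
\end{equation}

The \emph{work register} has $n=\operatorname{Poly}(K)$ qubits. These are the system qubits $1,\dots,N$, two blocks $S_q,S_q'$ of four qubits for each system qubit $q$, a qubit $\star$, memory qubits $(i,l)$ with $i\le m$ and $l\le L$, and scratch qubits. The number $L=\operatorname{Poly}(K)$ is fixed below.

\subsection{The Final Clifford Operator}

Let $V$ be a Clifford operator on the system with $V^\dagger P_0V=Z_1$. Define a circuit $\mathcal M$ as follows. For each system qubit $q$, apply CNOTs from $q$ to $S_q$. If $q\ge2$, continue with a Hadamard gate on $q$ and CNOTs from $q$ to $S_q'$. Finally, apply a CNOT from every other work qubit to qubit~1. Put $\tilde Q=V\mathcal M^\dagger$ and $\tilde H=\tilde Q^\dagger H\tilde Q$.

Before the final CNOTs, conjugation by $\mathcal M$ fixes $Z_1$ and sends $X_1\mapsto X_1X_{S_1}$. For $q\ge2$ it sends $X_q\mapsto Z_qX_{S_q}$ and $Z_q\mapsto X_qX_{S_q'}$. The final CNOTs send $Z_1\mapsto Z^{\otimes n}$ and do not change which block qubits a Pauli string flips. Since $V^\dagger P_iV\notin\{\pm I,\pm Z_1\}$ for $i\ge1$, we obtain
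\begin{equation}\label{eq:Htilde}
\tilde H=-Z^{\otimes n}+\sum_{i=1}^mc_i\tilde P_i,\qquad\text{where each $\tilde P_i$ flips at least four qubits.}
\end{equation}

\subsection{The Gate List}

We use the generator $X_\star$ and generators of the form $Y_q$ times a product of $Z$ operators on other qubits. Each generator flips exactly one qubit. A \emph{program gate} is a rotation about one of them whose intended angle is $\pi/4$. Seven copies of a program gate give its inverse up to a sign. For distinct qubits $a,b,q$ we have
\begin{equation}
Z_a=e^{-i\frac\pi2Y_q(1-Z_a)},\qquad \mathrm{CZ}_{ab}=e^{-i\frac\pi4Y_q(1-Z_a)(1-Z_b)},\qquad \mathrm{Hadamard}=R_Y(\pi/2)Z .
\end{equation}
So program gates implement $\mathcal M$ exactly. Two program gates about $X_\star$ take $|0\rangle$ to the eigenstate $Y_\star=-1$. On that state, $e^{i\pi Y_\star Z_a/8}$ is a $T$ gate on qubit $a$, up to a phase. Hence program gates implement any Clifford+$T$ circuit on the qubits other than $\star$, followed by $\tilde Q^\dagger=\mathcal MV^\dagger$.

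The gate list $G_1,\dots,G_T$ consists of five parts, in this order.
\begin{enumerate}
\item Two program gates about $X_\star$.
\item One \emph{memory gate} $R_Y(v_{il})$ on each memory qubit. These are the only gates that are not program gates.
\item For each $(i,l)$, a subroutine $\mathcal B_{il}$ followed by its inverse. The subroutine applies a Hadamard gate to memory qubit $(i,l)$ and a CNOT from it to qubit~1. It entangles the other system qubits maximally with scratch qubits and applies a Clifford operator taking $Z_1$ to $P_i$. The system is now in the state $2^{-N}(I+\sin v_{il}\,P_i)$. The subroutine ends with $\tilde Q^\dagger$.
\item The main program described next, followed by $\tilde Q^\dagger$.
\item Eight program gates about $Y_q$ for every work qubit $q$. At their intended angles they multiply to $\pm I$.
\end{enumerate}

The main program applies Hadamard gates to the memory qubits and, for each $i$, reversibly computes the mean of their $L$ values $\pm1$. If $v_{il}=-\arctan c_i$ for all $l$, this mean estimates $-c_i/\sqrt{1+c_i^2}$. On the image of $[-B,B]$, the inverse of this function is $(1+B^2)^{3/2}$-Lipschitz. By Hoeffding's inequality, $L=\mathcal O(B^6\kappa^{-2}\log(2mh/\varepsilon))$ suffices to estimate all $c_i$ to within $\kappa/4$, except with probability $\varepsilon/(16h)$. The program rounds the estimates to the grid and runs $\A$, with its output on the system. The memory qubits keep a record of the outcomes, so $\A$ receives a classical random input. In total $T=\operatorname{Poly}(K)$.

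The \emph{class} of a program gate is the factor $Y_q$ or $X_\star$ of its generator. Class $g$ has $n_g\ge2$ members. For $\phi\in\mathbb R^T$ define
\begin{equation}
|\psi(\phi)\rangle=R_{G_T}(\phi_T)\cdots R_{G_1}(\phi_1)|0\rangle,\qquad
E_e(\phi)=\langle\psi(\phi)|X_1^e\tilde HX_1^e|\psi(\phi)\rangle,\qquad e\in\{0,1\}.
\end{equation}
Let $\mathcal J_{il}$ consist of the two $X_\star$ gates, memory gate $(i,l)$ and the gates of $\mathcal B_{il}$. Let $I_{il}(y)$ be the value of $E_0$ at the vector that equals $y$ on $\mathcal J_{il}$ and vanishes elsewhere. We write $y_{il}$ for the entry of $y$ at memory gate $(i,l)$.

Call $y$ \emph{calibrated} if there are signs $z_g$ such that $y_j=z_g\pi/4$ for every program gate $j$ of class $g$. In that case put $v_{il}=z_gy_{il}$, where $g$ is the class $Y_q$ of the memory qubit $q=(i,l)$.

\begin{lemma}\label{lem:frame}
Let $y$ be calibrated. There is a frame $\chi$, depending only on the signs $z$, such that $I_{il}(y)=c_i^\chi\sin v_{il}$. If moreover $v_{il}=-\arctan c_i^\chi$ for all $i,l$, then $E_0(y)\le E_\A(H)+\varepsilon/8$.
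\end{lemma}
\begin{proof}
Let $Z^z$ be the product of $Z_q$ over the qubits whose class $Y_q$ has negative sign. It fixes $|0\rangle$. Conjugating the circuit by $Z^z$ makes the signs of all classes $Y_q$ positive and turns the memory angles into $v_{il}$. If the $X_\star$ angles are then negative, also apply complex conjugation. This reverses them and leaves all other gates unchanged, because those are real matrices.

The result is the intended circuit, and the same holds when some gates are omitted. The same operations act on $\tilde H$. They fix $Z^{\otimes n}$ and send each Pauli string to plus or minus itself. Transported by $\tilde Q$, they define a linear or antilinear automorphism of the system's Pauli algebra that fixes $P_0$ and changes only signs of Pauli strings. A linear automorphism of this kind is conjugation by a Pauli string, since its signs form a character. An antilinear one becomes linear when composed with complex conjugation. So the automorphism is a frame $\chi$.

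The two energies are therefore those of the intended circuits for $H^\chi$. For $\mathcal B_{il}$ this is $2^{-N}\Tr[H^\chi(I+\sin v_{il}P_i)]=c_i^\chi\sin v_{il}$. The main program supplies $\A$ with an input satisfying $\|\tilde c-c^\chi\|_\infty<\kappa$, except on an event that contributes at most $2h\cdot\varepsilon/(16h)$ to the energy.
\end{proof}

\subsection{The Control Qubits}

Each control qubit has a \emph{pattern}: a set of gates that it opens, a set of gates that it negates, and a bit $e$.

The \emph{switch} opens all gates, negates none, and has $e=0$. It is prepared by $\Gamma'$ rotations about $Y$. Let $\omega$ be the sum of their angles and $w=\sin^2(\omega/2)$.

The other control qubits form the groups of Table~\ref{tab:groups}. A group of weight $p$ has $\lceil4p/\varsigma^2\rceil$ qubits with the same pattern, where $\varsigma^2\in\{\sigma^2,\sigma^2/3\}$ is the variance of one initial parameter. Each of these qubits is prepared by a single rotation about $Y$.

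\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lllllll}
type & one group for each & opens & negates & $e$ & weight & energy at $x=0$\\ \hline
dephasing & gate $j$ & none & $j$ & 0 & $\lambda^7$ & $-1$\\
calibration & program gate $j$ & $j$ & none & 0 & $\lambda^{21}/\sqrt2$ & $-\cos y_j$\\
calibration & pair $j<j'$ in a class $g$ & $j,j'$ & $j'$ & 0 & $\lambda^{21}/(2n_g-2)$ & $-\cos(y_j-y_{j'})$\\
calibration & pair $j<j'$ in a class $g$ & $j,j'$ & none & 1 & $\lambda^{21}/(2n_g-2)$ & $+\cos(y_j+y_{j'})$\\
reading & memory gate $(i,l)$ & $(i,l)$ & none & 0 & $\lambda^{26}$ & $-\cos y_{il}$\\
reading & memory gate $(i,l)$ & $\mathcal J_{il}$ & none & 0 & $\lambda^{26}$ & $I_{il}(y)$\\
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:groups}The groups of control qubits. The last column is the energy when the switch is off, only that group is active, and all closed angles vanish.}
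\end{table}

Let $\mathsf Z_j$ be the product of $Z$ over the control qubits that negate gate $j$, and let $\mathsf Z_j'$ be the product over those that open it. The ansatz is as follows.
\begin{enumerate}
\item Prepare the control qubits.
\item For $j=1,\dots,T$, apply $\Gamma$ rotations about $G_j\mathsf Z_j$ and then $\Gamma$ rotations about $G_j\mathsf Z_j\mathsf Z_j'$. Call the two angle sums $\alpha_j$ and $\beta_j$.
\item Apply a CNOT to work qubit~1 from every control qubit with $e=1$, and then apply $\tilde Q$.
\end{enumerate}
Every rotation has its own parameter. There are $\operatorname{Poly}(K)$ groups, so $\lambda^{-65}\le D=\tO(\lambda^{-65})$. Since $65\cdot6/11<36$, this gives $\sigma\le h^{-1}D^{-6/11}$. The ansatz can be written down in time $\operatorname{Poly}(K)$.

\section{The Cost Landscape}\label{app:landscape}

Put $x_j=\alpha_j+\beta_j$ and $y_j=\alpha_j-\beta_j$. After their preparation, the control qubits are used only as controls in the computational basis, so we may treat them as independent random bits. A group is \emph{active} if its bits have odd parity. If its angles are $\nu=(\nu_k)$, this has probability $\frac12(1-\prod_k\cos\nu_k)$. The switch is on with probability $w$.

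Add the patterns of all bits equal to one modulo two. Gate $j$ then rotates by $\phi_j=\pm y_j$ if it is opened and by $\phi_j=\pm x_j$ otherwise, with the minus sign if it is negated. Hence
\begin{equation}\label{eq:mix}
C=\mathbb E\,E_e(\phi)=(1-w)\,\Coff+w\,\Con ,
\end{equation}
where $\Coff$ and $\Con$ are the averages conditioned on the switch.

To check the last column of Table~\ref{tab:groups}, note that gates of one class act on $|0\rangle$ as rotations of a single qubit about a single axis. By Eq.~\eqref{eq:Htilde}, only the term $-Z^{\otimes n}$ then contributes, and $e=1$ reverses its sign.

The weighted energies of the calibration groups add up to $\lambda^{21}$ times
\begin{equation*}
-\sum_g\frac1{n_g-1}\sum_{j<j'\in g}\sin y_j\sin y_{j'}-\frac1{\sqrt2}\sum_g\sum_{j\in g}\cos y_j .
\end{equation*}
Up to an additive constant, this equals
\begin{equation}\label{eq:Fcal}
\Fc(y)=\sum_g\Big[\frac1{2(n_g-1)}\sum_{j<j'\in g}(\sin y_j-\sin y_{j'})^2+\frac12\sum_{j\in g}\big(\cos y_j-\tfrac1{\sqrt2}\big)^2\Big].
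\end{equation}
Up to a constant, the reading groups give $\lambda^{26}\Fr$, where $\Fr(y)=\sum_{i,l}\big[I_{il}(y)-\cos y_{il}+\sqrt{1+c_i^2}\,\big]$. At calibrated points, Lemma~\ref{lem:frame} gives
\begin{equation}\label{eq:Fread}
\Fr(y)=\sum_{i,l}\sqrt{1+c_i^2}\,\big[1-\cos(v_{il}+\arctan c_i^\chi)\big]\ge0 .
\end{equation}

Call $\theta$ \emph{regular} if every group of weight $p$ is active with a probability in $[(1-2\lambda^7)p,(1+2\lambda^7)p]$.

\begin{lemma}[Closed angles]\label{lem:closed}
If $\theta$ is regular and $|x|\le\lambda^{15/4}$, then
$x\cdot\nabla_xC\ge(1-w)\lambda^7|x|^2-\tO(\lambda^{21})|x|$.
\end{lemma}
\begin{proof}
With probability $1-\tO(\lambda^{21})$, no calibration or reading group is active. On this event, all gates are open if the switch is on, and all are closed if it is off. Thus
\begin{equation*}
\nabla_xC=(1-w)\nabla C_0(x)+\tO(\lambda^{21}),\qquad C_0(x)=\mathbb E\,E_0(s_1x_1,\dots,s_Tx_T),
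\end{equation*}
where the $s_j$ are the independent signs produced by the dephasing groups.

Each generator flips one qubit. So the term $-Z^{\otimes n}$ contributes only even orders to the Taylor series of $E_0$, and by Eq.~\eqref{eq:Htilde} the other terms start at order at least four. Moreover, $-\langle Z^{\otimes n}\rangle$ equals $-1$ plus twice the probability of odd Hamming weight. Therefore
\begin{equation}\label{eq:taylor}
E_0(\phi)=-1+\tfrac12q(\phi)+\tO(|\phi|^4),\qquad \phi\cdot\nabla E_0(\phi)=q(\phi)+\tO(|\phi|^4),\qquad q(\phi)=\Big\|\sum_j\phi_jG_j|0\rangle\Big\|^2 .
\end{equation}
The vectors $G_j|0\rangle$ have norm one and the signs are independent. Hence the mean of $q(s_1x_1,\dots,s_Tx_T)$ is at least $\sum_j\operatorname{Var}(s_j)x_j^2\ge3\lambda^7|x|^2$. The quartic error is $\tO(\lambda^{15/2})|x|^2$.
\end{proof}

\begin{lemma}[Effective potential]\label{lem:eff}
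There is a constant $\gamma=-1+\tO(\lambda^{21})$ such that, for regular $\theta$ with $|x|=\tO(\lambda^{14})$ and for all $y$,
\begin{equation}\label{eq:eff}
\Coff=\gamma+\lambda^{21}\Fc(y)+\lambda^{26}\Fr(y)+\tO(\lambda^{28}).
\end{equation}
The same expansion holds for the gradient in $y$. Moreover, $\Coff\ge\gamma_*:=\gamma-\lambda^{55/2}$.
\end{lemma}
\begin{proof}
Let $p_{\rm tot}=\tO(\lambda^{21})$ be the total weight of the calibration and reading groups. None of them is active with probability $1-p_{\rm tot}+\tO(\lambda^{28})$. The conditional energy is then $C_0(x)$, which does not depend on $y$ and equals $-1+\tO(\lambda^{28})$ by Eq.~\eqref{eq:taylor}.

A calibration or reading group of weight $p$ is the only active group with probability $p(1+\tO(\lambda^7))$. Its energy and the gradient of that energy differ from their values at $x=0$ by $\tO(\lambda^{14})$. All remaining outcomes have total probability $\tO(\lambda^{28})$. This proves both expansions.

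For the lower bound, write $\Fc(y)=u^2$ with $u\ge0$. By Eq.~\eqref{eq:Fcal}, $y$ is within $\tO(u)$ of a calibrated point modulo $2\pi$. The function $\Fr$ is $\tO(1)$-Lipschitz and is nonnegative at calibrated points. Hence
$\lambda^{21}\Fc+\lambda^{26}\Fr\ge\lambda^{21}u^2-\tO(\lambda^{26})u\ge-\tO(\lambda^{31})$.
\end{proof}

\section{Training Dynamics}\label{app:dynamics}

This appendix proves Theorem~\ref{thm:main}.

\subsection{Initialization}

\begin{lemma}\label{lem:init}
With probability at least $1-\rho$, the initial parameters have the following properties.
\begin{enumerate}
\item[(a)] $|x|,|y|=\tO(\lambda^4)$, and the mean of $y$ over each class has modulus $\tOm(\lambda^4)$.
\item[(b)] $w$ is both $\tO(\lambda^{35})$ and $\tOm(\lambda^{35})$.
\item[(c)] The angles $\nu$ of each group of weight $p$ satisfy $|\nu|^2/4=p(1+\tO(\lambda^{23}))$.
\end{enumerate}
\end{lemma}
\begin{proof}
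Each $x_j$ and $y_j$ has variance $2\Gamma\varsigma^2=\Theta(\lambda^8)$, and $\omega$ has variance $\Theta(\lambda^{35})$. Each group has at least $\lambda^{-46}$ qubits. Chebyshev's inequality gives the upper bounds and (c). The class means and $\omega$ are sums of independent log-concave variables, so their densities are at most the inverse of their standard deviations~\cite[Lemma~5.5]{lovasz}. This gives the lower bounds. Take a union bound over these $\operatorname{Poly}(K)$ events.
\end{proof}

This event does not depend on $H$. We assume it from now on, and the rest of the proof is deterministic.

\subsection{Equations of Motion}

Interpolate the run linearly, with $\theta^{(s)}$ at time $s\eta$. It ends at a time $t_{\rm end}\in[\sigma,2\sigma]$. Within one step, each partial derivative changes by at most $hD\eta(h+1)\le1/(2D)$. Thus, almost everywhere,
\begin{equation}\label{eq:flow}
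\dot\theta=-\nabla C(\theta)+\xi(t),\qquad\|\xi\|_\infty\le1/D\le\lambda^{65},\qquad\text{and hence}\qquad \dot C\le-\tfrac12|\nabla C|^2+\tfrac1{2D}.
\end{equation}
Summing over rotations with equal generators gives
\begin{equation}\label{eq:macro}
\dot x=-2\Gamma\big[\nabla_xC+\tO(\lambda^{65})\big],\quad
\dot y=-2\Gamma\big[\nabla_yC+\tO(\lambda^{65})\big],\quad
\dot w=\Gamma'\big[w(1-w)(\Coff-\Con)+\mathcal O(\lambda^{65})\big].
\end{equation}

The cost is affine in the cosine of each group angle $\nu_k$, so $|\partial_{\nu_k}C|\le h|\nu_k|$. By Grönwall's inequality, $\nu_k$ moves by at most $\tO(\sigma)(|\nu_k(0)|+1/D)$ during the run. So Lemma~\ref{lem:init}(c) remains true throughout. With $u=|\nu|^2/4$, the group is active with a probability between $u-u^2$ and $u$. Hence $\theta(t)$ is regular at all times.

\emph{Proof of (iii).} The group angles move by less than $\sigma$, as just shown. Every other parameter belongs to a set of at least $\Gamma'$ parameters with the same partial derivative. Eq.~\eqref{eq:flow} gives $\int|\nabla C|^2dt\le4h+1$. By the Cauchy--Schwarz inequality, such a parameter moves by at most
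\begin{equation*}
\sqrt{2\sigma(4h+1)/\Gamma'}+2\sigma/D=\tO(\lambda^{73/2})<\sigma .
\end{equation*}

Initially $C=-1+\tO(\lambda^8)$ by Eq.~\eqref{eq:taylor}, and by Eq.~\eqref{eq:flow} the cost never rises by more than $\sigma/D$. If $E_\A(H)\ge-1-\varepsilon/2$, then (i) and (ii) follow at once. So assume that
\begin{equation}\label{eq:nontrivial}
E_\A(H)<-1-\varepsilon/2 .
\end{equation}
Let $t_4$ be the first time at which $w=\lambda^{27}$, and let $t_5$ be the first time at which $w=1-\varepsilon/(4h)$. Each is set to $t_{\rm end}$ if it does not occur. Since $|\dot w|\le\Gamma'(2hw+\mathcal O(\lambda^{65}))$, the weight $w$ stays within a factor two of its initial value until time $\lambda^{75/2}$. In particular, $t_4>\lambda^{75/2}$.

\subsection{Relaxation}

On $[0,t_5]$ we have $1-w=\tOm(1)$. While $|x|\le\lambda^{15/4}$, Lemma~\ref{lem:closed} and Eq.~\eqref{eq:macro} give
\begin{equation*}
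\tfrac{d}{dt}|x|\le2\Gamma\big[-\tOm(\lambda^7)|x|+\tO(\lambda^{21})\big].
\end{equation*}
So $|x|=\tO(\lambda^4)$ on $[0,t_5]$, and there is a time $t_1=\tO(\lambda^{57})$ with
\begin{equation}\label{eq:xsmall}
|x|=\tO(\lambda^{14})\quad\text{on }[t_1,t_5].
\end{equation}
The open angles matter only when the switch or a calibration or reading group is active. Hence $|\nabla_yC|=\tO(\lambda^{21})$ before $t_4$, and $y$ moves by only $\tO(\lambda^{14})$ up to time $t_1$. The statements about $y$ in Lemma~\ref{lem:init}(a) therefore hold on $[0,t_1]$.

By Lemma~\ref{lem:eff}, whenever $|x|=\tO(\lambda^{14})$ and $w\le\lambda^{27}$, and in particular on $[t_1,t_4]$,
\begin{equation}\label{eq:grady}
\nabla_yC=\lambda^{21}\nabla\Fc+\lambda^{26}\nabla\Fr+\tO(\lambda^{27}).
\end{equation}

\subsection{Calibration}

Fix a class $g$ and use the time $\tau=2\Gamma\lambda^{21}(t-t_1)$. For $j\in g$, Eqs.~\eqref{eq:macro} and~\eqref{eq:grady} give
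\begin{equation}\label{eq:cal}
\frac{dy_j}{d\tau}=\frac{\cos y_j}{n_g-1}\sum_{j'\in g\setminus\{j\}}\sin y_{j'}-\frac{\sin y_j}{\sqrt2}+\tO(\lambda^5).
\end{equation}

\emph{Linear phase.} The linearization at zero has eigenvalue $1-1/\sqrt2>0$ on the constant vector and is negative definite on its orthogonal complement. On any time interval with $e^{\tau}=\tO(1)$, Grönwall's inequality gives $y_j=\tO(\lambda^4)$. The solution then differs from that of the linearized equation by $\tO(\lambda^5)$.

The initial class mean has modulus $\tOm(\lambda^4)$. Call its sign $z_g$. Under the linearized flow the mean grows exponentially, while the other components do not grow. So there is a time $\tau_0$, with $e^{\tau_0}=\tO(1)$, at which $\lambda^4\le z_gy_j=\tO(\lambda^4)$ for all $j\in g$. We use the same $\tau_0$ for all classes.

\emph{Nonlinear phase.} Let $a$ and $b$ be the minimum and the maximum of $z_gy_j$ over the class. While $0\le a\le b\le\pi/2$, Eq.~\eqref{eq:cal} implies
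\begin{equation}\label{eq:minmax}
\frac{da}{d\tau}\ge f(a)-\tO(\lambda^5),\qquad\frac{db}{d\tau}\le f(b)+\tO(\lambda^5),\qquad f(u)=\sin u\,\big(\cos u-\tfrac1{\sqrt2}\big).
\end{equation}
We have $f(u)\ge u(\pi/4-u)/4$ on $[0,\pi/4]$, and $f(u)\le-(u-\pi/4)/4$ on $[\pi/4,\pi/2]$. Hence, after $\tau_0$, the minimum never falls below $\lambda^4$ and the maximum never exceeds $\pi/4+\tO(\lambda^5)$. After a further time $\mathcal O(\log(1/\lambda))$, the minimum stays above $\pi/4-\tO(\lambda^5)$. Thus there is a time $t_2=\tO(\lambda^{43})$ such that
\begin{equation}\label{eq:calibrated}
y_j=z_g\pi/4+\tO(\lambda^5)\quad\text{on }[t_2,t_4],\text{ for every class $g$ and every }j\in g.
\end{equation}

\subsection{Reading}

The signs $z$ determine the frame $\chi$ and the variables $v_{il}$ of Lemma~\ref{lem:frame}. Put $u_{il}=v_{il}+\arctan c_i^\chi$. The function $\Fc$ does not involve the memory angles, so they move by only $\tO(\Gamma\lambda^{26}t_2)=\tO(\lambda^5)$ on $[t_1,t_2]$. In particular, $|u_{il}|\le2$ up to time $t_2$. On $[t_2,t_4]$, Eqs.~\eqref{eq:Fread}, \eqref{eq:grady} and~\eqref{eq:calibrated} give
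\begin{equation}\label{eq:read}
\dot u_{il}=-2\Gamma\lambda^{26}\Big[\sqrt{1+c_i^2}\,\sin u_{il}+\tO(\lambda)\Big].
\end{equation}
So $|u_{il}|\le2$ persists, and there is a time $t_3=\tO(\lambda^{38})<\lambda^{75/2}$ with $u_{il}=\tO(\lambda)$ on $[t_3,t_4]$.

On this interval $\Fc=\tO(\lambda^{10})$ and $\Fr=\tO(\lambda^2)$. No group is active with probability $1-\tO(\lambda^7)$, so $\Con=E_0(y)+\tO(\lambda^7)$. Lemmas~\ref{lem:frame} and~\ref{lem:eff} now give
\begin{equation}\label{eq:ready}
\Coff=\gamma+\tO(\lambda^{28}),\qquad\Con\le E_\A(H)+\varepsilon/8+\tO(\lambda)\qquad\text{on }[t_3,t_4].
\end{equation}

\subsection{Switching}

We claim that
\begin{equation}\label{eq:gap}
\Coff-\Con\ge\varepsilon/4\quad\text{on }[t_3,t_5].
\end{equation}
We have $w(t_3)=\tOm(\lambda^{35})$. So, for as long as Eq.~\eqref{eq:gap} holds, Eq.~\eqref{eq:macro} gives
\begin{equation}\label{eq:logistic}
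\dot w\ge\Gamma'\varepsilon\,w(1-w)/8>0 .
\end{equation}
On $[t_3,t_4]$, the claim follows from Eqs.~\eqref{eq:nontrivial} and~\eqref{eq:ready}. Hence $w$ does reach $\lambda^{27}$, at a time $t_4=\tO(\lambda^{37})$.

After $t_4$ we no longer track $y$. Instead we consider
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{C-\gamma_*}{w}=\frac{1-w}{w}(\Coff-\gamma_*)+\Con-\gamma_* .
\end{equation}
By Eq.~\eqref{eq:xsmall} and Lemma~\ref{lem:eff}, we have $\Coff\ge\gamma_*$ on $[t_4,t_5]$, wherever $y$ goes. Consequently $\Con-\Coff\le\Lambda$, and $\Lambda$ is a nonincreasing function of $w$ when the other variables are fixed.

Put $\Lambda_0=E_\A(H)+1+\varepsilon/4$, which is less than $-\varepsilon/4$. At $t_4$, the first term on the right of Eq.~\eqref{eq:Lambda} is at most $2\lambda^{1/2}$ by Eq.~\eqref{eq:ready}. Thus $\Lambda(t_4)\le\Lambda_0-\varepsilon/16$.

While $\Lambda\le\Lambda_0$, Eq.~\eqref{eq:gap} holds. Then $w$ increases, and its motion cannot raise $\Lambda$. As in Eq.~\eqref{eq:flow}, the motion of all other parameters raises $C$ at a rate of at most $1/(2D)$. It therefore raises $\Lambda$ at a rate of at most $1/(2Dw)\le\lambda^{38}$. So $\Lambda$ cannot reach $\Lambda_0$ before $t_5$, which proves Eq.~\eqref{eq:gap}.

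\emph{Proof of (i).} By Eq.~\eqref{eq:logistic}, $w$ reaches $1-\varepsilon/(4h)$ at a time $t_5=\tO(\lambda^{37})<\sigma$. Since $-h\le\Lambda_0<0$, at that time
\begin{equation*}
C=\gamma_*+w\Lambda\le\gamma_*+\Lambda_0+(1-w)h\le E_\A(H)+\varepsilon/2+\tO(\lambda^{21}).
\end{equation*}
The cost rises by at most $\sigma/D$ afterwards. It therefore stays below $E_\A(H)+\varepsilon$ on $[t_5,t_{\rm end}]$.

\subsection{The Gradient Norm}

\emph{Proof of (ii).} It suffices to treat times $t\le t_5$. Summing over rotations with equal generators gives
\begin{equation}\label{eq:norm}
|\nabla_\theta C|^2\ge2\Gamma\big(|\nabla_xC|^2+|\nabla_yC|^2\big)+\Gamma'w(1-w)(\Coff-\Con)^2 .
\end{equation}
We have $w(1-w)=\tOm(\lambda^{35})$ on $[0,t_5]$. So the last term is $\tOm(\lambda^{-2})>1$ whenever $\Coff-\Con\ge\varepsilon/4$. This settles the interval $[t_3,t_5]$.

Suppose that $|\nabla_\theta C|<1$ at some time $t<t_3$. Then $|\nabla_xC|$ and $|\nabla_yC|$ are at most $\lambda^{32}$. Lemma~\ref{lem:closed} gives $|x|=\tO(\lambda^{14})$, so Eq.~\eqref{eq:grady} applies and yields $|\nabla\Fc|=\tO(\lambda^5)$.

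Until the end of the linear phase, we have $|y|=\tO(\lambda^4)$ and every class mean has modulus $\tOm(\lambda^4)$. This forces $|\nabla\Fc|=\tOm(\lambda^4)$, so $t$ must lie in the nonlinear phase. There, the comparison behind Eq.~\eqref{eq:minmax} gives $f(a)\le\tO(\lambda^5)$ for every class. Together with $a\ge\lambda^4$ and the bound on $b$, this shows that the estimate in Eq.~\eqref{eq:calibrated} holds at time $t$.

The memory components of Eq.~\eqref{eq:grady} now give $\sin u_{il}=\tO(\lambda)$. Since $|u_{il}|\le2$, we get $u_{il}=\tO(\lambda)$. So the estimates in Eq.~\eqref{eq:ready} hold at time $t$, and $\Coff-\Con\ge\varepsilon/4$. By Eq.~\eqref{eq:norm}, this is a contradiction. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{The Obstruction and the Corollaries}\label{app:cor}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
Move all Clifford gates to the input, so that the state is $R_{A_D}(\theta_D)\cdots R_{A_1}(\theta_1)U(0)|0\rangle$ with Pauli strings $A_k$. Let $\mathcal S$ consist of the stabilizers of $U(0)|0\rangle$ that commute with every term of $H$. This subgroup has index at most $2^\ell$, so its code has dimension at most $2^\ell$.

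Applying $S\in\mathcal S$ to the state preserves the energy and negates exactly those $\theta_k$ whose generators anticommute with $S$. If all these parameters vanish, then so do their partial derivatives. By induction they vanish at every step. The remaining rotations commute with $\mathcal S$ and preserve its code.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Write $H$ in the form~\eqref{eq:family} with $B=1$, and take $\kappa\le\varepsilon/(4m)$. Let $\varrho$ be the given state. We define an algorithm $\A$ that has $c$ built in.

If $\|\tilde c-c^\chi\|_\infty<\kappa$, then $\tilde c_i$ and $c_i^\chi$ have the same sign whenever $|c_i|\ge\kappa$. A frame is described by $2N+1$ bits, and the sign that it gives to each $P_i$ is linear in these bits over $\mathbb F_2$. So Gaussian elimination finds a frame $\chi'$ that agrees with $\chi$ on all terms with $|c_i|\ge\kappa$. The algorithm outputs $\chi'(\varrho)$, using the complex conjugate circuit if necessary.

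Then $\Tr[H^\chi\chi'(\varrho)]\le E+2m\kappa\le E+\varepsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
On input $\tilde c$, estimate by sampling the energy of each $\A_a(\tilde c)$ for the Hamiltonian with coefficients $\tilde c$. Use accuracy $\varepsilon/8$ and total failure probability $\varepsilon/(8h)$. Then run the algorithm with the lowest estimate. That Hamiltonian differs from $H^\chi$ by at most $m\kappa$ in norm. The combined algorithm therefore achieves at most $\min_aE_{\A_a}(H)+2m\kappa+\varepsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
The following promise problem is \texttt{BQP}-hard~\cite{gharibian,cade}. One is given a two-local Hamiltonian $H'$ of polynomially bounded norm, thresholds $a<b$ with an inverse-polynomial gap, and the description of an efficiently preparable state that has at least inverse-polynomial overlap with the ground space. One must decide whether the ground energy is at most $a$ or at least $b$.

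Remove the identity component of $H'$ and divide by the sum of the moduli of its Pauli coefficients. Add the term $-Z$ on a new qubit, call the result $H$, and transform the thresholds accordingly. Then $\|H\|\le2$. Put $\varepsilon=(b-a)/4$.

Run phase estimation on polynomially many copies of the guiding state and keep the copy with the lowest estimate. This prepares a state within $\varepsilon/2$ of the ground energy. Corollary~\ref{cor:any}, with accuracy $\varepsilon/2$ and $\rho=0.1$, gives the first claim. With probability at least $0.8$, a prediction as in the statement is then at most $a+2\varepsilon$ in the first case and at least $b-\varepsilon=a+3\varepsilon$ in the second.
\end{proof}

\end{document}
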